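\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}
\newcommand{\toL}{\stackrel{\mathcal L}{\longrightarrow}}

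\title{Necessary and Sufficient Conditions for the Wild Bootstrap of Counting Process-Based Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Confidence bands and tests in event history analysis are often calibrated by the wild bootstrap. Dietrich, Dobler and de Gunst proved its consistency for a general class of counting process-based statistics, assuming independent and identically distributed individuals, bounded integrands and a non-random limiting covariance. We remove these assumptions and determine exactly when the method works. The individuals may be arbitrarily dependent, and the limit may have jumps and a random covariance. The wild bootstrap reproduces the joint law of the underlying martingale and its estimated covariance if and only if every limit is an Ocone martingale and either the jumps are negligible or the multipliers are random signs. We also prove a theorem of Cram\'er--Wold type: if all weighted tests with polynomial weights have the correct asymptotic level, then so have all scale-equivariant confidence bands. For continuous limits with bounded information, one generic significance level is enough. Shared frailty models, population processes and the logrank statistic with rare events illustrate the theory.
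\end{abstract}

\section{Introduction}

Suppose that a survival curve is estimated from a trial in a handful of hospitals, or an infection rate from a single outbreak. The estimate should come with a statement about its precision, preferably a band that covers the whole curve. In such studies the precision is itself random. It depends on unobserved hospital effects, or on how large the outbreak happened to become, and this randomness does not average out as the sample grows. One would like to know whether the usual resampling methods can still be trusted.

A standard method for counting process data is the wild bootstrap \citep{wu,lwy}, which attaches an independent random multiplier to each observed event. It has been justified for cumulative incidence functions \citep{lin,bdp}, multivariate Nelson--Aalen estimators \citep{bluhmki}, Cox models \citep{dps} and, recently, the debiased Cox lasso \citep{schemet}. A general theorem is due to \citet{ddg}, henceforth DDG; we use the numbering of their preprint. For a counting process-based estimator $X_n$ of a function $X$ and its resampled version $X_n^*$, their Theorem~I.3.10 states that
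\begin{equation}\label{eq:ddg}
d\big[\LL(\sqrt n(X_n^*-X_n)\mid\text{data}),\ \LL(\sqrt n(X_n-X))\big]\toP0,
\end{equation}
where $d$ is the Prohorov distance. The individuals are independent and identically distributed, the integrands converge uniformly to bounded limits, and the multipliers have four moments. DDG point out that shared frailty models are excluded. All these results give sufficient conditions, and in all of them the limit is Gaussian with a non-random covariance.

Necessary conditions are known for sums of independent variables, where bootstrap consistency is tied to asymptotic normality \citep{gz,mammen}. \citet{cg} showed that a bootstrap with a random limit can still give correct inference; see \citet{kojevnikov} for further general criteria. The closest earlier work known to us concerns time series. \citet{bcgr} justify the wild bootstrap under non-stationary stochastic volatility when leverage effects are absent, and \citet{cgt} use random signs for symmetric observations with infinite variance. The martingales that appear in our characterization were introduced by \citet{ocone} and studied by \citet{dey} and \citet{vy}.

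In this paper we replace the sufficient conditions of DDG by necessary and sufficient ones. We keep their asymptotic representations and the consistency of the plug-in quantities. Beyond that, we ask only for tightness, a predictable variation that is bounded in probability, and multipliers of mean zero and variance one. There are three main results.
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes three notions of validity. In particular, negligible jumps are necessary for every multiplier law other than random signs.
\item Theorem~\ref{thm:stat} gives a necessary and sufficient condition for \eqref{eq:ddg} itself when the jumps are negligible and the plug-in term has non-random coefficients. It also gives a conditional form of \eqref{eq:ddg} which covers shared frailties. The theorem of DDG is a special case.
\item Theorem~\ref{thm:tests} shows that the conditions cannot be avoided by restricting attention to simple procedures. The levels of linear weighted tests already force the Ocone property, up to a random scale factor. Under a boundedness condition it is enough to know these levels at the single critical value $1.96$.
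\end{enumerate}

Section~\ref{sec:setup} describes the statistics and their possible limits. Section~\ref{sec:boot} introduces the wild bootstrap and characterizes its validity. Weighted tests are treated in Section~\ref{sec:tests}, examples in Section~\ref{sec:ex}, and Section~\ref{sec:disc} is a discussion. The proofs are collected in the appendix.

\section{General Set-Up and Limit Points of Counting Process-Based Estimators}\label{sec:setup}

For each $n$, let $N_{n,1},\dots,N_{n,n}$ be finite counting processes on $\TT=[0,\tau]$, adapted to a filtration $\FF_n$ that satisfies the usual conditions. They have no common jumps, and their compensators $\Lambda_{n,i}$ are continuous. Put $M_{n,i}=N_{n,i}-\Lambda_{n,i}$. Nothing else is assumed about the joint law, and $\FF_n$ may contain unobserved quantities such as frailties. The data, which include the counting processes, generate a $\sigma$-algebra $\GG_n\subset\FF_n(\tau)$.

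We hold all paths constant after $\tau$. The space $\DD^m$ consists of the c\`adl\`ag functions from $[0,\tau+1]$ to $\R^m$ with this property, with the Skorohod topology. Then $x\mapsto x(\tau)$ is continuous, and convergence to a continuous path is uniform convergence. Tuples of processes carry the product topology. We write $\|\cdot\|_\infty$ for the supremum norm and $v^{\otimes2}=vv^\top$.

The statistics of DDG are of the form
\[
X_n(t)=\frac1n\sum_{i=1}^n\int_0^tk_{n,i}(u,\hat\beta_n)\,dN_{n,i}(u),\qquad t\in\TT,
\]
with values in $\R^p$, and the target $X$ may be random. Like their theorem, ours start from their representation (I.11). It involves predictable integrands $h_{n,i}$ with values in $\R^m$, $m=p+b$. The first $p$ coordinates are $k_{n,i}(\cdot,\beta_0)$, and the last $b$ coordinates $g_{n,i}$ come from the expansion of $\hat\beta_n$. Assume $\sum_i\int_0^\tau|h_{n,i}|^2d\Lambda_{n,i}<\infty$. The locally square integrable martingale
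\[
D_n=(D_{n,k}^\top,D_{n,g}^\top)^\top=\frac1{\sqrt n}\sum_{i=1}^n\int_0^\cdot h_{n,i}\,dM_{n,i}
\]
has the predictable and optional variation processes
\[
\langle D_n\rangle=\frac1n\sum_{i=1}^n\int_0^\cdot h_{n,i}^{\otimes2}\,d\Lambda_{n,i},\qquad
[D_n]=\frac1n\sum_{i=1}^n\int_0^\cdot h_{n,i}^{\otimes2}\,dN_{n,i}.
\]
The representation reads, uniformly on $\TT$,
\begin{equation}\label{eq:rep}
S_n:=\sqrt n(X_n-X)=\Psi(D_n,K_n)+o_p(1),\qquad \Psi(x,\kappa)=x_k+\kappa\,x_g(\tau).
\end{equation}
Here $K_n$ is an $\FF_n(\tau)$-measurable process of $p\times b$ matrices, written $B_nC_n$ by DDG. The map $\Psi$ is continuous at $(x,\kappa)$ whenever $\kappa$ is a continuous path. In nonparametric models $b=0$, and $K_n$ is absent. Other normalizations than $\sqrt n$ can be absorbed into $h_{n,i}$.

\begin{ass}\label{ass:tight}\leavevmode
\begin{enumerate}
\item $\tr\langle D_n\rangle(\tau)=O_p(1)$, and $(D_n)$ is tight in $\DD^m$.
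\item $(K_n)$ is C-tight, that is, tight with only continuous limits.
\end{enumerate}
\end{ass}

Part (i) holds whenever $\tr\langle D_n\rangle$ is C-tight \citep[Theorem~VI.4.13]{js}. A \emph{limit point} is a pair $(D,K)$ to which $(D_n,K_n)$ converges in law along a subsequence. We say that \emph{the jumps are negligible} if $\sup_t|\Delta D_n(t)|\toP0$. This is the case exactly when $D$ is continuous for every limit point.

\begin{lem}\label{lem:qv}
Let Assumption~\ref{ass:tight} hold and let $(D_n,K_n)\toL(D,K)$ along a subsequence. Then $D$ is a semimartingale. With $Q=[D]$, along the same subsequence,
\[
\big((D_n,[D_n]),K_n\big)\toL\big((D,Q),K\big)\quad\text{in }\DD^{m+m^2}\times\DD^{pb}.
\]
\end{lem}

Write $Q=V+\sum_{s\le\cdot}\Delta D(s)^{\otimes2}$, where $V$ is continuous. The path $Q$ reveals the times of the jumps of $D$ and, up to sign, their values. Given $Q$, choose vectors $\delta_s$ with $\delta_s^{\otimes2}=\Delta Q(s)$, and let $\nu_Q$ be the law of
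\[
W^V+\sum_{s\le\cdot}\epsilon_s\delta_s .
\]
Here $W^V$ is a continuous centred Gaussian martingale with covariance function $V$, and the $\epsilon_s$ are independent fair signs, independent of $W^V$. By Doob's inequality the series converges uniformly in mean square.

\begin{defi}\label{def:ocone}
The limit point $(D,K)$ is \emph{Ocone} if $\LL(D\mid Q,K)=\nu_Q$ almost surely. When $K$ is absent, we say that $D$ is Ocone.
\end{defi}

For a continuous scalar martingale this is the classical notion: $D$ is a Brownian motion run on an independent clock. In statistical terms, the amount of information collected may be random, but it must say nothing about the errors beyond their scale. The following condition is often easy to check. It asks that the limiting variation be known before an appreciable part of it has accrued.

\begin{ass}\label{ass:early}
There are stopping times $\sigma_n\le\tau$ with $\tr\langle D_n\rangle(\sigma_n)\toP0$, and $\FF_n(\sigma_n)$-measurable processes $Q_n^0$ and $K_n^0$ whose Skorohod distances from $[D_n]$ and $K_n$ tend to zero in probability.
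\end{ass}

\begin{lem}\label{lem:early}
Under Assumptions~\ref{ass:tight} and~\ref{ass:early}, every limit point is Ocone. Under Assumption~\ref{ass:tight} alone, every limit point with non-random $(Q,K)$ is Ocone.
\end{lem}

\section{The Wild Bootstrap and a Characterization of Its Validity}\label{sec:boot}

Attach to each event a copy of a random variable $G$ with $\E G=0$ and $\E G^2=1$. The copies are independent of each other and of $\FF_n(\tau)$. Let $G_{n,i}(u)$ be the multiplier of the event of $N_{n,i}$ at time $u$. With estimated integrands $\hat h_{n,i}$ computed from the data, put
\[
D_n^*=\frac1{\sqrt n}\sum_{i=1}^n\int_0^\cdot\hat h_{n,i}\,G_{n,i}\,dN_{n,i},\qquad
\hat Q_n=\frac1n\sum_{i=1}^n\int_0^\cdot\hat h_{n,i}^{\otimes2}\,dN_{n,i}.
\]
The resampled statistic is assumed to have the representation (I.19) of DDG,
\begin{equation}\label{eq:repstar}
S_n^*:=\sqrt n(X_n^*-X_n)=\Psi(D_n^*,K_n^*)+o_p(1),
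\end{equation}
where $X_n^*$ and $K_n^*=B_n^*C_n^*$ are functions of the data and the multipliers.

\begin{ass}\label{ass:plug}
$n^{-1}\sum_i\int_0^\tau|\hat h_{n,i}-h_{n,i}|^2\,dN_{n,i}\toP0$ and $\|K_n^*-K_n\|_\infty\toP0$.
\end{ass}

For a limit point, define
\begin{equation}\label{eq:Dstar}
D^*=W^V+\sum_{s\le\cdot}G_s\,\Delta D(s),
\end{equation}
where, given $(D,K)$, the process $W^V$ and the copies $G_s$ of $G$ are independent. Put $S=\Psi(D,K)$ and $S^*=\Psi(D^*,K)$. The next lemma identifies the limit of the bootstrap, whether or not it is the desired one. Conditional laws are viewed as random elements of the space of probability measures with the metric $d$.

\begin{lem}\label{lem:limit}
Let Assumptions~\ref{ass:tight} and~\ref{ass:plug} hold. Put $\mu_n=\LL(D_n^*,K_n^*\mid\GG_n)$ and $\mu=\LL(D^*,K\mid D,K)$. Along every subsequence with $(D_n,K_n)\toL(D,K)$,
\[
(D_n,K_n,\hat Q_n,\mu_n)\toL(D,K,Q,\mu).
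\]
\end{lem}

Since $\mu$ may be random, we distinguish three notions of validity.

\begin{defi}\label{def:valid}
The wild bootstrap is
\begin{enumerate}
\item \emph{consistent} if $d[\mu_n,\LL(D_n,K_n)]\toP0$;
\item \emph{conditionally valid} if $d[\LL(D_n^*,K_n^*,\hat Q_n),\LL(D_n,K_n,\hat Q_n)]\to0$;
\item \emph{valid on average} if $d[\LL(D_n^*,K_n^*),\LL(D_n,K_n)]\to0$.
\end{enumerate}
\end{defi}

Consistency is what DDG establish in order to deduce \eqref{eq:ddg}. Conditional validity, in the spirit of \citet{cg}, is what is needed for studentized inference. Validity on average looks like a minimal requirement. All three involve the condition
\begin{equation}\label{eq:J}
\text{the jumps are negligible, or }\ \Pb(G=1)=\Pb(G=-1)=\tfrac12.\tag{J}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:tight} and~\ref{ass:plug} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
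\item The following statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the wild bootstrap is valid on average;
\item the wild bootstrap is conditionally valid;
\item \eqref{eq:J} holds and every limit point is Ocone.
\end{enumerate}
\item The wild bootstrap is consistent if and only if \eqref{eq:J} holds and $(Q,K)$ is non-random for every limit point.
\end{enumerate}
\end{thm}

For continuous martingales, the step from equality of the limit laws to the Ocone property is a form of a known characterization by characteristic functionals; see \citet{dey} and \citet{vy}.

Conditional validity gives correct coverage. Let $\hat K_n$ be computed from the data, with $\|\hat K_n-K_n\|_\infty\toP0$. Call a real measurable functional $T$ \emph{regular} if, for every limit point, two conditions hold almost surely: $T$ is continuous at $(S,Q,K)$ and at $(S^*,Q,K)$, and $\LL(T(S^*,Q,K)\mid D,K)$ has no atoms. The weighted suprema that define confidence bands have no atoms when $S^*$ is conditionally a continuous Gaussian process and the supremum is not identically zero \citep{tsirelson}. Let $c_n^*(\alpha)$ be the $(1-\alpha)$-quantile of $T(S_n^*,\hat Q_n,\hat K_n)$ given $\GG_n$.

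\begin{cor}\label{cor:cover}
If the statements in Theorem~\ref{thm:main}(a) hold, then for every regular $T$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:cover}
\Pb\big(T(S_n,\hat Q_n,\hat K_n)\le c_n^*(\alpha)\big)\to1-\alpha .
\end{equation}
\end{cor}

We now return to \eqref{eq:ddg}. In block notation, the covariance function of $S^*$ given $(D,K)$ is
\[
\Sigma(s,t)=Q_{kk}(s\wedge t)+Q_{kg}(s)K(t)^\top+K(s)Q_{gk}(t)+K(s)Q_{gg}(\tau)K(t)^\top .
\]

\begin{thm}\label{thm:stat}
Let \eqref{eq:rep}, \eqref{eq:repstar} and Assumptions~\ref{ass:tight} and~\ref{ass:plug} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that the jumps are negligible and that $K$ is non-random for every limit point. Then \eqref{eq:ddg} holds if and only if $\Sigma$ is non-random for every limit point.
\item Under \eqref{eq:J} and Assumption~\ref{ass:early}, the wild bootstrap is conditionally valid, and
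\[
d\big[\LL(\sqrt n(X_n^*-X_n)\mid\GG_n),\ \LL(\sqrt n(X_n-X)\mid\FF_n(\sigma_n))\big]\toP0 .
\]
\end{enumerate}
\end{thm}

In the setting of part (a), the wild bootstrap therefore cannot converge to a wrong non-random law. For negligible jumps, part (b) is a bootstrap counterpart of the martingale central limit theorem with a mixed normal limit \citep[Chapter~3]{hh}.

\begin{rem}\label{rem:ddg}
Assume the hypotheses of Theorem~I.3.10 of DDG. By their Lemma~I.2.2 and its proof, $D_n$ converges to a continuous Gaussian martingale, and $\langle D_n\rangle$ converges to its non-random covariance function. Their Assumption~I.2.1 makes $\hat h_{n,i}-h_{n,i}$ uniformly $o_p(1)$, and $n^{-1}\sum_iN_{n,i}(\tau)=O_p(1)$. By their Lemmas~I.2.4 and~I.3.8 and Assumptions~I.2.5 and~I.3.9, $K_n$ and $K_n^*$ converge uniformly to the same non-random continuous function. So all our assumptions hold, with $\sigma_n=0$, and Theorem~\ref{thm:stat}(a) yields their theorem. Part (b) adds that the approximation also holds conditionally on the baseline covariates.
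\end{rem}

\section{Application to Weighted Tests}\label{sec:tests}

Theorem~\ref{thm:main} concerns the whole law of the process. A user may hope that weaker conditions suffice for the few statistics that occur in practice, in particular for linear ones such as weighted logrank statistics. We show that almost nothing is gained.

Let $b=0$, $S_n=D_n$ and $S_n^*=D_n^*$, as for a nonparametric test under its null hypothesis. Suppose that $D_n\toL D$ and that $\tr Q(\tau)>0$ almost surely. For a deterministic weight $f:\TT\to\R^m$, put
\[
\sigma^2(f)=\int_0^\tau f^\top dQ\,f .
\]
We call $f$ \emph{admissible} if $\sigma^2(f)>0$ almost surely. The \emph{$f$-test} rejects when $\int_0^\tau f^\top dD_n$ exceeds the conditional $(1-\alpha)$-quantile of $\int_0^\tau f^\top dD_n^*$. It is \emph{exact at level $\alpha$} if its rejection probability tends to $\alpha$.

These tests do not change when the process is multiplied by a positive number, even a random one. We therefore consider
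\[
\bar D=D/\sqrt{\tr Q(\tau)},\qquad \bar Q=Q/\tr Q(\tau),
\]
and say that $D$ is \emph{Ocone up to scale} if $\LL(\bar D\mid\bar Q)=\nu_{\bar Q}$. A functional is \emph{scale-equivariant} if there is a $\gamma$ with $T(cx,c^2q)=c^\gamma T(x,q)$ for all $c>0$. Examples are suprema with fixed weights and the studentized suprema of equal-precision bands.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Hermite polynomials are defined by
\[
e^{\lambda x-\lambda^2s/2}=\sum_{k\ge0}\frac{\lambda^k}{k!}H_k(x,s).
\]
A number $z$ is \emph{generic} if $H_k(z,1)\ne0$ for all $k$. All but countably many numbers are generic. Since $H_k(\cdot,1)$ is monic with integer coefficients, so is every rational number that is not an integer, for instance $1.96$.

\begin{thm}\label{thm:tests}
In this setting, let Assumptions~\ref{ass:tight} and~\ref{ass:plug} hold. Suppose that the multipliers are standard normal or that the jumps are negligible. The following statements are equivalent:
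\begin{enumerate}
\item for every admissible polynomial $f$, the $f$-test is exact at every level;
\item $D$ is continuous and Ocone up to scale;
\item \eqref{eq:cover} holds for every regular scale-equivariant $T$ and every $\alpha\in(0,1)$.
\end{enumerate}
Suppose that, in addition, the jumps are negligible and $\tr Q(\tau)$ takes its values in a compact subset of $(0,\infty)$. Then the statements are also equivalent to the following one:
\begin{enumerate}[start=4]
\item for some generic $z$, the $f$-test is exact at level $1-\Phi(z)$ for every admissible polynomial $f$.
\end{enumerate}
\end{thm}

The Cram\'er--Wold device does not apply here, because each linear statistic is divided by its own random standard error. Our proof adds a rapidly oscillating term to the weight. In the limit this term contributes independent Gaussian noise, an effect familiar from \citet{rootzen}. The noise smooths the rejection probability, which can then be expanded in Hermite polynomials, and varying the noise variance produces the conditioning on $\bar Q$. Jumps are excluded by a fourth moment argument for random signs, as in \citet{ggm}.

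\section{Examples}\label{sec:ex}

In each example $b=0$ and $\hat h_{n,i}=h_{n,i}$, so Assumption~\ref{ass:plug} is trivial.

\begin{ex}[Shared frailty]\label{ex:frailty}
Let the frailties $U_1,\dots,U_n\ge0$ have a fixed marginal law with finite mean and an arbitrary joint law. This allows clusters of any number and size. Given the frailties, the survival times are independent with hazard rates $U_i\alpha_0$, where $A_0=\int_0^\cdot\alpha_0$ satisfies $0<A_0(\tau)<\infty$. The censoring times are independent copies of a variable $C$ with $\Pb(C\ge\tau)>0$, independent of everything else. Let $\FF_n(0)$ be generated by the frailties, let $Y_i$ be the at-risk indicators, and put $Y=\sum_iY_i$ and $1/0=0$. The Nelson--Aalen estimator estimates the cumulative average hazard in the cohort,
\[
X(t)=\int_0^tY^{-1}\sum_iY_iU_i\,dA_0,
\]
and $S_n=D_n$ with $h_{n,i}=n/Y$.

Let $y_n$ and $\tilde y_n$ be the conditional means of $Y/n$ and $n^{-1}\sum_iU_iY_i$ given the frailties. At each $t$, both averages differ from their conditional means by $o_p(1)$; for the second one, truncate the $U_i$. With $\bar U_n=n^{-1}\sum_iU_i=O_p(1)$, Jensen's inequality gives
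\[
y_n(\tau)\ge\Pb(C\ge\tau)\exp\{-\bar U_nA_0(\tau)\}.
\]
Hence $\sup_th_{n,i}(t)=O_p(1)$, the jumps are negligible, and $\langle D_n\rangle$ is C-tight. By dominated convergence, $\langle D_n\rangle$ is uniformly within $o_p(1)$ of $Q_n^0=\int_0^\cdot\tilde y_ny_n^{-2}dA_0$. By Lenglart's inequality, so is $[D_n]$. Thus Assumption~\ref{ass:early} holds with $\sigma_n=0$.

The wild bootstrap is therefore conditionally valid for every cluster structure, and it estimates the law of $S_n$ given the unobserved frailties. If all individuals share one non-degenerate frailty $U$, then
\[
Q(t)=\int_0^t\frac{Ue^{UA_0(u)}}{\Pb(C\ge u)}\,dA_0(u)
\]
is random. In this case \eqref{eq:ddg} is false, while the bands have correct coverage.
\end{ex}

\begin{ex}[A growing population]
Let $Y$ be a linear birth process with unit rate and $Y(0)=1$. Then $e^{-u}Y(u)\to U$ almost surely, where $U$ is exponentially distributed; see \citet{keiding} for inference in this model. Let $N_{n,1}(t)$ count the births up to time $u_n(t)=\log(1+nt)$, let the other processes vanish, and take $h_{n,1}=1$. Both $\langle D_n\rangle(t)$ and $[D_n](t)$ converge uniformly to $Ut$. Assumption~\ref{ass:early} holds with
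\[
\sigma_n=n^{-1/2},\qquad Q_n^0(t)=t\,Y(u_n(\sigma_n))/(1+\sqrt n).
\]
The wild bootstrap is conditionally valid, although the random variance is created by the very events that are resampled.
\end{ex}

\begin{ex}[A critical population]
Let $Y$ be a linear birth and death process with both rates equal to one and $Y(0)=n$. To compare the two rates, count births and deaths up to time $nt$ and use the integrands $\pm n^{-1/2}$. Then $D_n(t)=Y(nt)/n-1$. The limit $1+D$ is the diffusion of \citet{feller}, with $Q(t)=2\int_0^t(1+D)\,du$. Since
\[
\bar Q'(\tau)/\bar Q'(0)=1+D(\tau),
\]
the sign of $D(\tau)$ is a function of $\bar Q$. So $D$ is not Ocone up to scale. The jumps are negligible, and yet, for every multiplier law, some test with a polynomial weight fails to be exact.
\end{ex}

\begin{ex}[Logrank statistic with rare events]
Let $Z_i=1$ for $\lfloor\rho n\rfloor$ treated individuals and $Z_i=0$ for the others, where $0<\rho<1$. All have hazard rate $1/n$. Let $\bar Z(t)$ be the treated fraction of the risk set, and take $h_{n,i}=\sqrt n(Z_i-\bar Z)$. Then $D_n$ is the logrank process. It converges to a compound Poisson process of unit rate whose jumps equal $1-\rho$ with probability $\rho$ and $-\rho$ otherwise.

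For $\rho=1/2$ the limit is Ocone. Random signs are then conditionally valid, and no other multiplier law is valid even on average. For $\rho\ne1/2$ the absolute value of a jump reveals its sign, so no multiplier law is valid on average.
\end{ex}

\begin{ex}[The scale factor matters]
Let $\tau=2$, let the $N_{n,i}$ be independent unit Poisson processes, and put $W_n=n^{-1/2}\sum_iM_{n,i}$. Let $U$ be uniform on $\{1,2\}$, independent of these processes and known at time zero. Put $R_n=U$ if $W_n(1)>0$ and $R_n=3-U$ otherwise. Use the integrand $U$ on $[0,1]$ and $UR_n$ on $(1,2]$.

In the limit, $R$ is independent of the Brownian motion $W$. The process $\bar D$ is built from $(R,W)$ alone, so $D$ is Ocone up to scale. But $Q$ determines $(U,R)$ and hence the sign of $D(1)$, so $D$ is not Ocone. Thus the words ``up to scale'' cannot be deleted from Theorem~\ref{thm:tests}.
\end{ex}

\section{Discussion}\label{sec:disc}

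We have characterized the validity of the wild bootstrap for counting process-based statistics. Independence of the individuals plays no role. Two things matter: whether single events remain visible in the limit, and whether the accumulated variation carries information about the martingale itself. A variation that is fixed by frailties or by a negligible initial phase does no harm. A variation that keeps responding to the errors, as in the critical population, invalidates even some linear tests.

Our results have limits. As in DDG, the representations \eqref{eq:rep} and \eqref{eq:repstar} have to be checked in each model, and we give no rates. The necessary conditions refer to classes of procedures, so a single test may be exact without them. In Theorem~\ref{thm:main} with $b>0$, they refer to the pair $(D_n,K_n)$. In frailty models the target is the hazard of the observed cohort; inference on a marginal hazard has to account for the variation between clusters as well. We do not know whether the boundedness condition for statement (iv) of Theorem~\ref{thm:tests} can be dropped.

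\appendix
\section{Proofs}

We use Lenglart's inequality and the following facts from \citet{js}.
\begin{enumerate}[label=(F\arabic*)]
\item Suppose that semimartingales $Z_n$ converge in law to $Z$, and that their terminal stochastic integrals of elementary predictable processes bounded by one form a tight family. Then $Z$ is a semimartingale, and $(Z_n,[Z_n])\toL(Z,[Z])$ as a single vector-valued process (Theorems~VI.6.22 and~VI.6.26; see also \citealp{jmp}).
\item For a semimartingale $Z$, the sums of squared increments along deterministic partitions with vanishing mesh converge to $[Z]$, uniformly in probability (Theorem~I.4.47). If deterministic integrands converge pointwise and boundedly, their integrals with respect to $Z$ converge in probability (Theorem~I.4.31).
\item A semimartingale that starts at zero and has non-random characteristics has independent increments, and the characteristics determine its law (Theorem~II.4.15).
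\end{enumerate}
By tightness, every subsequence has a further subsequence along which $(D_n,K_n)$ converges. We work along such subsequences without changing the notation.

\subsection{Proofs of Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:qv}]
An integral with respect to $D_n$ of a predictable process bounded by one has predictable variation at most $\tr\langle D_n\rangle(\tau)=O_p(1)$. By Lenglart's inequality these integrals form a tight family, so (F1) applies.

The sequence $((D_n,[D_n]),K_n)$ is tight. In any of its limits, the first pair has the law of $(D,[D])$. By (F2), $[D]$ is almost surely a measurable function of $D$. Hence the second member of the pair equals $[D]$, and the joint limit is as stated.
\end{proof}

The same argument applies with any other jointly convergent sequence in place of $K_n$. The next lemma transfers the martingale property to the limit.

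\begin{lem}\label{lem:mart}
Let Assumption~\ref{ass:tight}(i) hold, and let $\sigma_n\le\tau$ be stopping times with $\tr\langle D_n\rangle(\sigma_n)\toP0$. Let $\zeta_n$ be $\FF_n(\sigma_n)$-measurable elements of a Polish space with $(D_n,\zeta_n)\toL(D,\zeta)$. Suppose that $\tr Q(\tau)\le\ell(\zeta)$ almost surely, for a continuous real function $\ell$. Then, given $\zeta$, the process $D$ is a square integrable martingale. If $Q$ is a function of $\zeta$, then $\LL(D\mid\zeta)=\nu_Q$.
\end{lem}

\begin{proof}
Fix $a>0$ and put $A_n=\{\ell(\zeta_n)\le a\}$. Joint convergence gives
\begin{equation}\label{eq:An}
\Pb\big(A_n\cap\{\tr[D_n](\tau)\ge a+1\}\big)\to0 .
\end{equation}
Define the predictable indicators
\[
I_n(t)=\one_{A_n}\one\{t>\sigma_n\}\one\{\tr[D_n](t-)\le a+1\},\qquad
J_{n,i}(t)=\one\{|h_{n,i}(t)|^2>(a+1)n\},
\]
and put
\[
\tilde D_n=\frac1{\sqrt n}\sum_i\int_0^\cdot I_n(1-J_{n,i})h_{n,i}\,dM_{n,i}.
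\]
Since $\tr[\tilde D_n](\tau)\le2a+2$, these martingales are bounded in $L^2$. They vanish up to time $\sigma_n$. By optional sampling they are also martingales for the filtration $\FF_n(t\vee\sigma_n)$.

By \eqref{eq:An}, the counting process $\sum_i\int I_nJ_{n,i}\,dN_{n,i}$ stays at zero with probability tending to one. Its compensator, stopped at the first jump, has expectation equal to the probability of a jump. Hence $\sum_i\int_0^\tau I_nJ_{n,i}\,d\Lambda_{n,i}\toP0$. The Cauchy--Schwarz inequality then gives
\[
\frac1{\sqrt n}\sum_i\int_0^\tau I_nJ_{n,i}|h_{n,i}|\,d\Lambda_{n,i}
\le\Big(\tr\langle D_n\rangle(\tau)\sum_i\int_0^\tau I_nJ_{n,i}\,d\Lambda_{n,i}\Big)^{1/2}\toP0 .
\]
Also $\sup_{t\le\sigma_n}|D_n(t)|\toP0$ by Lenglart's inequality. Together with \eqref{eq:An}, this shows that $\one_{A_n}\|\tilde D_n-D_n\|_\infty\toP0$.

Let $s_1\le\dots\le s_r\le s<t$ be times at which $D$ is almost surely continuous. Let $\chi$ and $\psi$ be bounded and continuous, with $\chi=0$ on $\{\ell>a\}$. Then
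\[
\E\big[\chi(\zeta_n)\,\psi(\tilde D_n(s_1),\dots,\tilde D_n(s_r))\,(\tilde D_n(t)-\tilde D_n(s))\big]=0 .
\]
By the $L^2$ bound, the identity passes to the limit $(D,\zeta)$, and $\E[\chi(\zeta)^2|D(t)|^2]<\infty$. Let $a$ range over the integers, the times over a countable dense set, and $\chi,\psi$ over countable determining families. Right-continuity then yields the first assertion.

Now suppose that $Q$ is a function of $\zeta$, and condition on $\zeta$. Along a suitable sequence of partitions, the convergence in (F2) holds almost surely. So the quadratic variation of $D$ under the conditional law is still $Q$, which is now non-random. Thus $D$ jumps exactly at the fixed jump times $s$ of $Q$, by $\pm\delta_s$. By the martingale property, each sign is conditionally fair given the strict past. The characteristics of $D$ are therefore non-random and equal to those of $\nu_Q$, and (F3) applies.
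\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
Take $\zeta_n=(Q_n^0,K_n^0)$. By Lemma~\ref{lem:qv} and Assumption~\ref{ass:early}, $(D_n,\zeta_n)\toL(D,(Q,K))$. Apply Lemma~\ref{lem:mart} with $\ell(q,\kappa)=\tr q(\tau)$. If $(Q,K)$ is non-random, apply it with $\sigma_n=0$ and the constant $\zeta_n=(Q,K)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:boot}}

We begin with a statement about deterministic paths.

\begin{lem}\label{lem:det}
Let $x_n\in\DD^m$ have finitely many jumps, and put $q_n=\sum_{s\le\cdot}\Delta x_n(s)^{\otimes2}$. Suppose that $(x_n,q_n)\to(x,q)$ in $\DD^{m+m^2}$, and that $v=q-\sum_{s\le\cdot}\Delta x(s)^{\otimes2}$ is continuous with positive semidefinite increments. Then
\[
\sum_{s\le\cdot}G_s\Delta x_n(s)\toL W^v+\sum_{s\le\cdot}G_s\Delta x(s),
\]
where the two terms on the right are independent.
\end{lem}

\begin{proof}
There are time changes $\lambda_n$, tending uniformly to the identity, such that $(x_n,q_n)\circ\lambda_n\to(x,q)$ uniformly. They move the resampled path by a Skorohod distance that tends to zero. We may therefore assume uniform convergence.

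Put $e_n=\|x_n-x\|_\infty$, and let $s_1,s_2,\dots$ be the jump times of $x$; the list may be finite. Choose $r_n\to\infty$ with $r_ne_n\to0$. Split the resampled path into the sum over $s_1,\dots,s_{r_n}$ and the rest. The two parts are independent.

In the first part, replacing $\Delta x_n$ by $\Delta x$ causes an error whose supremum has mean at most $2r_ne_n$. By Doob's inequality, the first part thus converges uniformly in probability to $\sum_{s\le\cdot}G_s\Delta x(s)$.

The second part has independent centred increments. Its covariance function
\[
q_n-\sum_{j\le r_n}\Delta x_n(s_j)^{\otimes2}\one\{s_j\le\cdot\}
\]
converges uniformly to $v$. Its coefficients are bounded by $2e_n+\sup_{j>r_n}|\Delta x(s_j)|$, which tends to zero. Since $\E G^2<\infty$, Lindeberg's condition holds, and the functional central limit theorem gives convergence to $W^v$. As $W^v$ is continuous, the sum of the two parts converges as claimed.
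\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The pair $(D_n^*,K_n^*)$ depends only on the data and the multipliers. Hence $\mu_n$ is also its conditional law given $\FF_n(\tau)$. Let $D_n^\circ=\sum_{s\le\cdot}G_s\Delta D_n(s)$ be built from the same multipliers. Doob's inequality gives
\[
\E\big[\|D_n^*-D_n^\circ\|_\infty^2\,\big|\,\FF_n(\tau)\big]\le\frac4n\sum_i\int_0^\tau|\hat h_{n,i}-h_{n,i}|^2dN_{n,i}\toP0 .
\]
With $\|K_n^*-K_n\|_\infty\toP0$, it follows that $d[\mu_n,\mu_n^\circ]\toP0$ for $\mu_n^\circ=\LL(D_n^\circ,K_n\mid\FF_n(\tau))$. Since $[D_n](\tau)=O_p(1)$, the Cauchy--Schwarz inequality gives $\|\hat Q_n-[D_n]\|_\infty\toP0$.

The measure $\mu_n^\circ$ is a function of $(D_n,K_n)$. By Skorohod's representation theorem, we may assume that the convergence in Lemma~\ref{lem:qv} is almost sure. Then $\mu_n^\circ\to\mu$ almost surely by Lemma~\ref{lem:det}.
\end{proof}

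\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrating the conditional laws in Lemma~\ref{lem:limit}, we obtain
\begin{equation}\label{eq:two}
(D_n,K_n,\hat Q_n)\toL(D,K,Q),\qquad(D_n^*,K_n^*,\hat Q_n)\toL(D^*,K,Q).
\end{equation}
If \eqref{eq:J} holds, then \eqref{eq:Dstar} shows that
\begin{equation}\label{eq:nu}
\LL(D^*\mid D,K)=\nu_Q .
\end{equation}

(a) Under (iii), the two limits in \eqref{eq:two} have the same law by \eqref{eq:nu}. This gives (ii), and (ii) clearly implies (i).

Assume (i). Then $(D^*,K)$ and $(D,K)$ have the same law for every limit point. Put $\Gamma(x)=\sum_s|\Delta x(s)|^2$. We have $\Gamma(D^*)=\sum_sG_s^2|\Delta D(s)|^2$, which has conditional mean $\Gamma(D)<\infty$. By Jensen's inequality,
\[
\E\big[e^{-\Gamma(D^*)}\mid D,K\big]\ge e^{-\Gamma(D)} .
\]
The two sides have the same expectation, so they are equal almost surely. By strict convexity, $\Gamma(D^*)$ is conditionally constant. A sum of independent variables is constant only if each term is. Hence $D$ is almost surely continuous, or $G^2$ is constant. In the second case $G$ is a fair sign, because $\E G=0$ and $\E G^2=1$. This proves \eqref{eq:J}, and therefore \eqref{eq:nu}.

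Given $(D,K)$, the process $D^*$ is now a square integrable martingale with $[D^*]=Q$. By (F2), there is one sequence of partitions along which the sums of squared increments of both $D$ and $D^*$ converge almost surely to $Q$. So there is a measurable map $\mathsf q$ with $\mathsf q(D)=Q=\mathsf q(D^*)$ almost surely. It follows that $(D,K,Q)$ and $(D^*,K,Q)$ have the same law. By \eqref{eq:nu}, $\LL(D\mid Q,K)=\nu_Q$. This proves (iii).

(b) By Lemma~\ref{lem:limit}, consistency means that $\mu=\LL(D,K)$ almost surely for every limit point. If this holds, averaging gives (i). Then \eqref{eq:J} holds, and $\mu$ is the product of $\nu_Q$ and the point mass at $K$. The covariance function of $\nu_Q$ is $Q$. As $\mu$ is non-random, so is $(Q,K)$. Conversely, if \eqref{eq:J} holds and $(Q,K)$ is non-random, then Lemma~\ref{lem:early} and \eqref{eq:nu} give $\mu=\LL(D,K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
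Put $T_n=T(S_n,\hat Q_n,\hat K_n)$. Let $F_n$ and $F$ be the conditional distribution functions of $T(S_n^*,\hat Q_n,\hat K_n)$ and $T(S^*,Q,K)$. By Lemma~\ref{lem:limit}, the two representations and the continuous mapping theorem, $(T_n,F_n)$ converges in law to $(T(S,Q,K),F)$. Since $F$ is continuous, both $F_n(T_n)$ and $F_n(T_n-)$ converge in law to
\begin{equation}\label{eq:pval}
F(T(S,Q,K)).
\end{equation}
Moreover,
\[
\{F_n(T_n)<1-\alpha\}\subset\{T_n\le c_n^*(\alpha)\}\subset\{F_n(T_n-)\le1-\alpha\}.
\]
So \eqref{eq:cover} holds whenever \eqref{eq:pval} is uniformly distributed. By the Ocone property and \eqref{eq:nu}, $F$ is the distribution function of $T(S,Q,K)$ given $(Q,K)$. Hence \eqref{eq:pval} is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By Lemma~\ref{lem:limit} and the two representations,
\begin{equation}\label{eq:Slimit}
\big(S_n,\LL(S_n^*\mid\GG_n)\big)\toL\big(S,\LL(S^*\mid D,K)\big).
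\end{equation}

(a) Here $\LL(S^*\mid D,K)$ is centred Gaussian with covariance function $\Sigma$. If \eqref{eq:ddg} holds, this law equals $\LL(S)$, so $\Sigma$ is non-random.

Conversely, let $\Sigma$ be non-random. Fix times $t_j\in\TT$ and vectors $a_j\in\R^p$, finitely many. Define the deterministic step function $f$ whose first $p$ coordinates are $\sum_ja_j\one\{\cdot\le t_j\}$ and whose last $b$ coordinates are $\sum_jK(t_j)^\top a_j$. The martingales $\int_0^\cdot f^\top dD_n$ satisfy Assumption~\ref{ass:tight}(i) and converge to the continuous process $L=\int_0^\cdot f^\top dD$. We have
\[
L(\tau)=\sum_ja_j^\top S(t_j),\qquad [L](\tau)=\sum_{j,l}a_j^\top\Sigma(t_j,t_l)a_l=:v,
\]
and $v$ is a constant. By Lemma~\ref{lem:mart}, with $\sigma_n=0$ and constant $\zeta_n$, the process $L$ is a martingale. Then $\exp(i\lambda L+\lambda^2[L]/2)$ is a bounded martingale for real $\lambda$, so $L(\tau)\sim N(0,v)$. Thus $S$ is centred Gaussian with covariance function $\Sigma$, and \eqref{eq:Slimit} gives \eqref{eq:ddg}.

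(b) Conditional validity follows from Lemma~\ref{lem:early} and Theorem~\ref{thm:main}. Put $\pi_n=\LL(S_n\mid\FF_n(\sigma_n))$. These random measures are tight, because their means $\LL(S_n)$ are. Pass to a further subsequence along which $\zeta_n=(Q_n^0,K_n^0,\pi_n)$ converges to $\zeta=(Q,K,\pi)$, jointly with $D_n$ and the variables in \eqref{eq:Slimit}.

For bounded continuous $\psi$ and $\chi$,
\[
\E[\psi(S_n)\chi(\zeta_n)]=\E\Big[\chi(\zeta_n)\int\psi\,d\pi_n\Big].
\]
In the limit this gives $\pi=\LL(S\mid\zeta)$. By Lemma~\ref{lem:mart}, $\LL(D\mid\zeta)=\nu_Q$. Hence $\pi$ is the image of $\nu_Q$ under $\Psi(\cdot,K)$, which equals $\LL(S^*\mid D,K)$ by \eqref{eq:nu}. The two conditional laws in the assertion thus converge jointly to the same random measure, so their distance tends to zero in probability.
\end{proof}

\subsection{Proof of Section~\ref{sec:tests}}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
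For a polynomial $f$, integration by parts shows that $x\mapsto\int f^\top dx$ is continuous on $\DD^m$. Under either hypothesis on the multipliers and jumps,
\begin{equation}\label{eq:normal}
\LL\Big(\int_0^\tau f^\top dD^*\,\Big|\,D\Big)=N(0,\sigma^2(f)).
\end{equation}
For admissible $f$ this functional is therefore regular. It is also scale-equivariant, so (iii) implies (i). Clearly (i) implies (iv).

Assume (ii). Then $\LL(D^*\mid D)=\nu_Q$. For scale-equivariant $T$, the variable \eqref{eq:pval} is unchanged when $(D,Q)$ is replaced by $(\bar D,\bar Q)$. It is therefore uniform, and the proof of Corollary~\ref{cor:cover} gives (iii).

It remains to deduce (ii) from (i), and from (iv) under the additional conditions. Let $\mathcal Z=\R$ in the first case and $\mathcal Z=\{z\}$ in the second. Say that a real random variable $Y$ is \emph{calibrated} if
\[
\Pb(Y<z)\le\Phi(z)\le\Pb(Y\le z)\qquad\text{for all }z\in\mathcal Z .
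\]
This property is preserved under mixtures and, by the portmanteau theorem, under convergence in law. For admissible $f$, put $R(f)=\int_0^\tau f^\top dD/\sigma(f)$. Step functions are taken to be left-continuous.

\medskip\noindent\emph{Step 1: $R(f)$ is calibrated for every admissible step function $f$.}
First let $f$ be an admissible polynomial. By Lemma~\ref{lem:limit} and \eqref{eq:normal}, the test statistic and its critical value at level $1-\Phi(z)$ converge jointly to $\int f^\top dD$ and $z\sigma(f)$. Exactness and the portmanteau theorem show that $R(f)$ is calibrated.

For any polynomial $g$, the map $\xi\mapsto\sigma^2(g+\xi)$ on $\R^m$ is a non-zero polynomial, because $Q(\tau)\ne0$. By Fubini's theorem, $g+\xi$ is admissible for Lebesgue-almost every $\xi$. Hence every admissible step function $f$ is a bounded pointwise limit on $(0,\tau]$ of admissible polynomials $f_j$. By (F2) and dominated convergence, $R(f_j)\toP R(f)$.

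\medskip\noindent\emph{Step 2: $D$ is continuous.}
This needs proof only in the first case, where $R(f)\sim N(0,1)$ by Step~1. Choose $\xi\in\R^m$ with $\xi^\top Q(\tau)\xi>0$ almost surely; almost every $\xi$ qualifies. Partition $(0,\tau]$ into intervals $I_j$, write $\Delta_j$ for the increment over $I_j$, and put $y_j=\xi^\top\Delta_jD$.

Let $f=\epsilon_j\xi$ on $I_j$, with independent fair signs $\epsilon_j$ that are independent of $D$. For each choice of signs, $f$ is admissible and $\sigma^2(f)=\xi^\top Q(\tau)\xi$. By (F2), $\sum_jy_j^2$ converges in probability to this value as the mesh tends to zero. Hence, with $0/0=0$,
\[
R'=\frac{\sum_j\epsilon_jy_j}{(\sum_jy_j^2)^{1/2}}\toL N(0,1).
\]
By Khintchine's inequality all moments of $R'$ are bounded, so $\E R'^4\to3$. On the other hand,
\[
\E R'^4\le3-2\,\E\frac{\sum_jy_j^4}{(\sum_jy_j^2)^2}.
\]
It follows that $\max_j|y_j|\toP0$, so $\xi^\top D$ is continuous. Taking $\xi$ through a basis proves the claim.

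\medskip\noindent\emph{Step 3: adding noise to the weight.}
For a step function $u$ with values in the symmetric $m\times m$ matrices, write $u\bullet Q=\int_0^\tau\tr(u\,dQ)$. Fix any step function $f_0$ with values in $\R^m$, and suppose that $w=u-f_0^{\otimes2}$ is everywhere positive definite.

Take a partition on whose intervals $f_0$ and $w$ have constant values $f_{0,j}$ and $w_j$. Let $f=f_{0,j}+\xi_j$ on $I_j$, where the $\xi_j\sim N(0,w_j)$ are independent of each other and of $D$. Some $\Delta_jQ$ is non-zero, so Fubini's theorem shows that almost every realization of $f$ is admissible. As a mixture, $R(f)$ is calibrated.

Given $D$, the numerator of $R(f)$ is normal with mean $\int f_0^\top dD$ and variance $\sum_j\Delta_jD^\top w_j\Delta_jD$. By (F2), this variance tends to $w\bullet Q$ in probability as the mesh tends to zero. The squared denominator is
\[
\sigma^2(f)=\sum_j(f_{0,j}+\xi_j)^\top\Delta_jQ\,(f_{0,j}+\xi_j).
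\]
It has conditional mean $u\bullet Q$. Its conditional variance is at most a constant times $\sum_j(\tr\Delta_jQ)^2$, which tends to zero because $Q$ is continuous.

Put
\[
x=\int_0^\tau f_0^\top d\bar D,\qquad s=\int_0^\tau f_0^\top d\bar Q\,f_0,\qquad a=u\bullet\bar Q .
\]
Since $\tr\bar Q(\tau)=1$, the variable $s$ is bounded, and $a$ and $a-s$ lie between positive constants. We have shown that $R(f)$ converges in law to
\begin{equation}\label{eq:noise}
\frac{x+\sqrt{a-s}\,\eta}{\sqrt a},
\end{equation}
where $\eta$ is standard normal and independent of $D$. So \eqref{eq:noise} is calibrated. It has no atoms, and therefore
\begin{equation}\label{eq:level}
\E\,\Phi\Big(\frac{z\sqrt a-x}{\sqrt{a-s}}\Big)=\Phi(z),\qquad z\in\mathcal Z .
\end{equation}

\medskip\noindent\emph{Step 4: $x$ has exponential moments of all orders.}
In the first case, \eqref{eq:noise} is standard normal. Take $u=cI$ with $c$ large, so that $a=c$. Jensen's inequality gives $\E e^{\lambda x/\sqrt c}\le e^{\lambda^2/2}$ for all real $\lambda$.

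In the second case, Lemma~\ref{lem:mart}, with $\sigma_n=0$ and constant $\zeta_n$, shows that $D$ is a martingale. It is continuous with bounded quadratic variation, so $\int f_0^\top dD$ has exponential moments of all orders. As $\tr Q(\tau)$ is bounded away from zero, so has $x$.

\medskip\noindent\emph{Step 5: Hermite expansion.}
Fix a generic $z\in\mathcal Z$, a step function $f_0$, and any positive definite step function $u$. For all small $|r|$, we may apply \eqref{eq:level} to $rf_0$ and $u$. This gives
\begin{equation}\label{eq:r}
\E\,\Phi\Big(\frac{z-rx/\sqrt a}{\sqrt{1-r^2s/a}}\Big)=\Phi(z).
\end{equation}
For numbers $x'$ and $s'\ge0$, the characteristic function of $rx'+\sqrt{1-r^2s'}\,\eta$ at $\theta$ is
\[
e^{-\theta^2/2}\sum_{k\ge0}\frac{(i\theta r)^k}{k!}H_k(x',s').
\]
The function $(i\theta)^ke^{-\theta^2/2}$ is the Fourier transform of $H_k(\cdot,1)\varphi$, whose integral up to $z$ is $-H_{k-1}(z,1)\varphi(z)$ for $k\ge1$. Fourier inversion thus gives
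\[
\frac{\partial^k}{\partial r^k}\,\Phi\Big(\frac{z-rx'}{\sqrt{1-r^2s'}}\Big)\Big|_{r=0}=-\varphi(z)H_{k-1}(z,1)H_k(x',s'),\qquad k\ge1 .
\]
For small $|r|$, the $k$-th derivative of the integrand in \eqref{eq:r} is bounded by a constant times $(1+|x|)^k$. By Step~4 we may differentiate under the expectation. Since $z$ is generic and $H_k(x/\sqrt a,s/a)=a^{-k/2}H_k(x,s)$, we obtain
\begin{equation}\label{eq:herm}
\E\big[(u\bullet\bar Q)^{-k/2}H_k(x,s)\big]=0,\qquad k\ge1 .
\end{equation}

\medskip\noindent\emph{Step 6: conditioning on $\bar Q$.}
Let $v$ be any step function with values in the symmetric matrices. Take $u=I+\varepsilon v$ in \eqref{eq:herm}, with $|\varepsilon|$ small. Then $u\bullet\bar Q=1+\varepsilon\,v\bullet\bar Q$, and $v\bullet\bar Q$ is bounded. Expand in powers of $\varepsilon$. None of the binomial coefficients $\binom{-k/2}{j}$ vanishes, so
\[
\E\big[(v\bullet\bar Q)^jH_k(x,s)\big]=0\quad\text{for all }j\ge0,
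\qquad\text{and hence}\qquad
\E\big[e^{i\,v\bullet\bar Q}H_k(x,s)\big]=0 .
\]
The variables $v\bullet\bar Q$ form a vector space that generates $\sigma(\bar Q)$. By uniqueness of Fourier transforms, $\E[H_k(x,s)\mid\bar Q]=0$ for all $k\ge1$.

For real $\lambda$, we have $\sum_k|\lambda|^k|H_k(x,s)|/k!\le e^{|\lambda x|+\lambda^2s/2}$, which is integrable by Step~4. Summing over $k$ gives
\[
\E\big[e^{\lambda x}\mid\bar Q\big]=e^{\lambda^2s/2}.
\]
Thus, given $\bar Q$, the integral $\int f_0^\top d\bar D$ is centred normal with variance $\int f_0^\top d\bar Q\,f_0$. This holds for every step function $f_0$. A countable family of them determines the law of a continuous process, so $\LL(\bar D\mid\bar Q)=\nu_{\bar Q}$. Together with Step~2, this proves (ii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Beyersmann et al.(2013)]{bdp}
Beyersmann, J., Di Termini, S. and Pauly, M. (2013). Weak convergence of the wild bootstrap for the Aalen--Johansen estimator of the cumulative incidence function of a competing risk. \emph{Scand. J. Statist.} 40, 387--402.

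\bibitem[Bluhmki et al.(2019)]{bluhmki}
Bluhmki, T., Dobler, D., Beyersmann, J. and Pauly, M. (2019). The wild bootstrap for multivariate Nelson--Aalen estimators. \emph{Lifetime Data Anal.} 25, 97--127.

\bibitem[Boswijk et al.(2021)]{bcgr}
Boswijk, H. P., Cavaliere, G., Georgiev, I. and Rahbek, A. (2021). Bootstrapping non-stationary stochastic volatility. \emph{J. Econometrics} 224, 161--180.

\bibitem[Cavaliere and Georgiev(2020)]{cg}
Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica} 88, 2547--2574.

\bibitem[Cavaliere et al.(2013)]{cgt}
Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Rev.} 32, 204--219.

\bibitem[Dietrich, Dobler and de Gunst(2023)]{ddg}
Dietrich, M. T., Dobler, D. and de Gunst, M. C. M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308. The general theory appeared in \emph{Lifetime Data Anal.} 31 (2025), 631--657.

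\bibitem[Dobler et al.(2019)]{dps}
Dobler, D., Pauly, M. and Scheike, T. H. (2019). Confidence bands for multiplicative hazards models: flexible resampling approaches. \emph{Biometrics} 75, 906--916.

\bibitem[Dubins et al.(1993)]{dey}
Dubins, L. E., \'Emery, M. and Yor, M. (1993). On the L\'evy transformation of Brownian motions and continuous martingales. \emph{S\'eminaire de Probabilit\'es XXVII}, 122--132.

\bibitem[Feller(1951)]{feller}
Feller, W. (1951). Diffusion processes in genetics. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 227--246.

\bibitem[Gin\'e et al.(1997)]{ggm}
Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.

\bibitem[Gin\'e and Zinn(1989)]{gz}
Gin\'e, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. \emph{Ann. Statist.} 17, 684--691.

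\bibitem[Hall and Heyde(1980)]{hh}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Jacod and Shiryaev(2003)]{js}
Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Jakubowski et al.(1989)]{jmp}
Jakubowski, A., M\'emin, J. and Pag\`es, G. (1989). Convergence en loi des suites d'int\'egrales stochastiques sur l'espace $D^1$ de Skorokhod. \emph{Probab. Theory Related Fields} 81, 111--137.

\bibitem[Keiding(1974)]{keiding}
Keiding, N. (1974). Estimation in the birth process. \emph{Biometrika} 61, 71--80.

\bibitem[Kojevnikov(2026)]{kojevnikov}
Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

\bibitem[Lin(1997)]{lin}
Lin, D. Y. (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. \emph{Stat. Med.} 16, 901--910.

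\bibitem[Lin et al.(1993)]{lwy}
Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.

\bibitem[Mammen(1992)]{mammen}
Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. \emph{Probab. Theory Related Fields} 93, 439--455.

\bibitem[Ocone(1993)]{ocone}
Ocone, D. L. (1993). A symmetry characterization of conditionally independent increment martingales. \emph{Barcelona Seminar on Stochastic Analysis}, 147--167. Birkh\"auser.

\bibitem[Rootz\'en(1980)]{rootzen}
Rootz\'en, H. (1980). Limit distributions for the error in approximations of stochastic integrals. \emph{Ann. Probab.} 8, 241--251.

\bibitem[Schemet and Friedrich-Welz(2026)]{schemet}
Schemet, L. and Friedrich-Welz, S. (2026). Wild bootstrap and Efron's bootstrap for debiased Cox regression. arXiv:2608.24230.

\bibitem[Tsirel'son(1975)]{tsirelson}
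Tsirel'son, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

\bibitem[Vostrikova and Yor(2000)]{vy}
Vostrikova, L. and Yor, M. (2000). Some invariance properties (of the laws) of Ocone's martingales. \emph{S\'eminaire de Probabilit\'es XXXIV}, 417--431.

\bibitem[Wu(1986)]{wu}
Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.} 14, 1261--1295.

\end{thebibliography}
\end{document}
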